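# The cost of an unknown memory parameter in minimax estimation of the log-spectrum of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian processes, long range dependence, spectral density, second order minimax risk, adaptive estimation.

**AMS Subject Classification:** 62G05, 62C20, 62M15.

## Abstract

We study estimation, under $L^2$ loss, of the logarithm of the spectral density $f(x)=|1-e^{ix}|^{-2d}f^*(x)$ of a centred stationary Gaussian process. We assume that $|d|\le\delta<1/2$ and that $\log f^*$ lies in a Sobolev ellipsoid of order $\beta>3/2$ or in an analytic ellipsoid. The minimax risk is identified up to $o(1/n)$. When $d=0$ is known, it agrees to this accuracy with the minimax risk over the same ellipsoid in white noise of variance $4\pi/n$. Not knowing $d$ adds $(1-1/(2\beta))4\pi/n$ in the Sobolev case and $4\pi/n$ in the analytic case. We also construct a data-driven log-periodogram estimate that satisfies an oracle inequality with leading constant one. Its maximal risk exceeds the minimax risk by $O(\log n/n)$ on these Sobolev classes and by $O(\log\log n/n)$ on the analytic classes.

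## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a centred stationary Gaussian process with covariances $\mathbb E[X_0X_t]=\int_{-\pi}^{\pi}f(x)e^{itx}dx$, where $f(x)=|1-e^{ix}|^{-2d}f^*(x)$ and $|d|<1/2$. The log-spectrum is
$$l=\log f=dg+l^*,\qquad g(x)=-2\log|1-e^{ix}|,\qquad l^*=\log f^*.$$
We work in the space of even functions of $L^2[-\pi,\pi]$, with norm $\|\cdot\|$ and orthonormal basis $h_0=(2\pi)^{-1/2}$, $h_j(x)=\pi^{-1/2}\cos(jx)$. The coefficients of $g$ are $g_0=0$ and $g_j=2\sqrt\pi/j$. The function $l^*$ is assumed to lie in an ellipsoid $\Theta=\{\sum_j\theta_jh_j:\sum_j\theta_j^2/a_j^2\le1\}$ of one of two kinds:

- the Sobolev class $\mathcal S(\beta,L)$, with $a_0=L$ and $a_j=Lj^{-\beta}$ for $j\ge1$;
- the analytic class $\mathcal A(\gamma,L)$, with $a_j=Le^{-\gamma j}$.

For $\delta\in[0,1/2)$, the minimax risk is
$$R_n(\delta,\Theta)=\inf_{\hat l}\ \sup_{|d|\le\delta,\ l^*\in\Theta}\mathbb E\|\hat l-l\|^2 .$$

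For weakly dependent processes, exact first order constants in the spirit of Pinsker (1980) were obtained by Efroimovich and Pinsker (1982), Golubev (1993) and Efromovich (1998). Golubev, Nussbaum and Zhou (2010) related that problem to the white noise model by asymptotic equivalence, for spectral densities bounded above and below. For fractional processes, broadband log-periodogram regression was analysed by Moulines and Soulier (1999), and posterior convergence rates were obtained by Rousseau, Chopin and Liseo (2012).

The closest work is Soulier (2001). He proved that $R_n(\delta,\mathcal A(\gamma,L))\sim2\pi\log n/(\gamma n)$. For Sobolev classes he obtained the rate $n^{-2\beta/(2\beta+1)}$, under an additional local condition when $\beta\le3/2$, and a lower bound with the constant
$$\mathcal P(\beta,L)=\{4\pi\beta/(\beta+1)\}^{2\beta/(2\beta+1)}\{L^2(2\beta+1)\}^{1/(2\beta+1)}.$$
He also proved an oracle inequality with leading constant 4. He left open the exact Sobolev risk and exact adaptation for unknown $d$, and named the regressor $g$ as the obstacle.

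None of these results detects the effect of $g$ on the minimax risk. We compute this effect. For a sequence $c$ of semi-axes, let $\rho(c)$ be the minimax quadratic risk, over all estimates, in the model
$$y_k=u_k+\xi_k,\qquad \xi_k\ \text{i.i.d. }N(0,1),\qquad |u|_c^2:=\sum_ku_k^2/c_k^2\le1. \tag{1.1}$$
Throughout, $\sigma^2=4\pi/n$. The main result is proved in section 6.

**Theorem 1** *Let $L>0$ and $0<\delta<1/2$. Let $\Theta=\mathcal S(\beta,L)$ with $\beta>3/2$, or $\Theta=\mathcal A(\gamma,L)$ with $\gamma>0$. Then*
$$R_n(0,\Theta)=\frac{4\pi}n\{\rho(a/\sigma)+o(1)\},\qquad R_n(\delta,\Theta)=\frac{4\pi}n\{\rho(a/\sigma)+\kappa+o(1)\},$$
*where $\kappa=1-1/(2\beta)$ for $\mathcal S(\beta,L)$ and $\kappa=1$ for $\mathcal A(\gamma,L)$. In particular,*
$$\lim_{n\to\infty}n\{R_n(\delta,\Theta)-R_n(0,\Theta)\}=4\pi\kappa .$$

**Corollary 1.1** *Let $\beta>3/2$, $\gamma>0$, $L>0$, $0\le\delta<1/2$ and $t_n=(2\gamma)^{-1}\log(nL^2/4\pi)$. There is a continuous function $\Psi_\gamma$ of period 1, depending only on $\gamma$, such that*
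$$R_n(\delta,\mathcal A(\gamma,L))=\frac{4\pi}n\{t_n+\Psi_\gamma(t_n)+\mathbf 1_{\{\delta>0\}}+o(1)\}.$$
*Moreover, $R_n(\delta,\mathcal S(\beta,L))=\mathcal P(\beta,L)n^{-2\beta/(2\beta+1)}+O(\log n/n)$.*

**Remarks**

- One unconstrained coefficient costs $4\pi/n$. Thus $d$ costs a whole parameter in the analytic case, but only a fraction of one in the Sobolev case. When $d$ is free, $\Theta$ matters only through its projection on $g^\perp$. For $\mathcal S(\beta,L)$ this projection has semi-axes $L(j+s_j)^{-\beta}$ with $s_j\to1/(2\beta)$, and this shift gives back $1/(2\beta)$ of a parameter.
- Theorem 1 does not follow from asymptotic equivalence, even for $d=0$. Equivalence transfers risks for bounded losses, whereas $nR_n\to\infty$.

## 2 Log-periodogram regression

Our upper bounds use a single statistic. It modifies the pooled log-periodogram regression of Robinson (1995) and Soulier (2001) in two ways. The taper is of the overlapping kind used in transform coding (Princen and Bradley, 1986), and the number of pooled ordinates grows with the frequency. All statements are for $n$ large enough. Set
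$$\nu=\lfloor n^{17/24}\rfloor,\quad N=n-\nu,\quad K=\lfloor n^{5/8}\rfloor,\quad\omega=n^{-11/24},\quad J=\lfloor n^{1/3}\rfloor .$$

Let $w_t=\sin(\pi t/2\nu)$ for $1\le t\le\nu$, $w_t=1$ for $\nu<t\le N$, and $w_t=\cos(\pi(t-N)/2\nu)$ for $N<t\le n$. The $w_t^2$ sum to one over each residue class modulo $N$. At the $N$ frequencies $x_k=2\pi k/N$, taken in $(-\pi,\pi]$, define
$$W_k=(2\pi N)^{-1/2}\sum_{t=1}^nw_tX_te^{itx_k}.$$

Cut $[0,\pi]$ at the points $\pi i^2/K^2$, $0<i<K$, each rounded to the nearest odd multiple of $\pi/N$. Discard the intervals whose left end point is smaller than $\omega$. A *block* $B$ is the union of a remaining interval and its reflection about zero. It contains $2m_B$ frequencies, where $m_B=N|B|/4\pi$. Write $\bar\phi_B$ for the mean value of a function $\phi$ over $B$.

Let $V_k$ be the span of $g,h_0,\dots,h_{k-1}$, and let $\Pi_k$ be the orthogonal projection on $V_k$. With $\psi$ the digamma function, define
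$$Y_B=\log\Big(\frac12\sum_{x_k\in B}|W_k|^2\Big)-\psi(m_B),\qquad Z=\arg\min_{\phi\in V_J}\sum_B\frac{(Y_B-\bar\phi_B)^2}{\psi'(m_B)} .$$
We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 2** *Let $\beta>3/2$, $L>0$ and $0\le\delta<1/2$. Let $P_l$ be the law of $Z$, and $Q_l$ the law $N(\Pi_Jl,\sigma^2I)$ on $V_J$. There is a constant $C$ such that, whenever $|d|\le\delta$ and $l^*\in\mathcal S(\beta,L)$,*
$$H^2(P_l,Q_l)\le Cn^{-1/4}\log^4n. \tag{2.1}$$
*Moreover, if $\Phi$ is 1-Lipschitz on $V_J$ and $M$ is its median under $Q_l$, then*
$$\mathbb P(|\Phi(Z)-M|>\sigma t)\le Ce^{-t/C},\qquad t>0. \tag{2.2}$$

**Remarks**

- The theorem covers the analytic classes, since each is contained in some $\mathcal S(2,L')$.
- The upper bounds of Theorem 1 are attained by functions of $Z$. These depend on the class and are obtained from the minimax theorem. The estimate of the next section is explicit.

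## 3 Adaptive estimation

We aggregate linear transforms of $Z$ by the method of Bellec (2018). The set $\Pi_J(\mathbb Rg+\mathcal S(\beta,L))$ is the orthogonal sum of $\mathbb Rg$ and an ellipsoid. Let $\Lambda_{\beta,L}$ act as the identity on $g$, and as Pinsker's filter for this ellipsoid at noise level $\sigma$ on $V_J\cap g^\perp$. The filter is recalled in section 6.1.

Our list $(A_i)$ of operators on $V_J$, with weights $z_i$ summing to one, consists of:

- the projections $\Pi_k$, $1\le k\le J$, with weights $1/(2k(k+1))$;
- the operators $\Lambda_{\beta,L}$, $(\beta,L)\in\{1/n,2/n,\dots,n\}^2$, which share the remaining weight equally.

For a probability vector $\alpha$, put $A_\alpha=\sum_i\alpha_iA_i$. Let $\tilde l=A_{\hat\alpha}Z$, where $\hat\alpha$ minimizes
$$\|Z-A_\alpha Z\|^2+2\sigma^2\operatorname{tr}A_\alpha+\frac12\sum_i\alpha_i\|A_iZ-A_\alpha Z\|^2+30\sigma^2\sum_i\alpha_i\log(1/z_i). \tag{3.1}$$
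Let $J_0=\lceil n^{1/4}/\log^4n\rceil$. The estimate $\hat l$ is the projection of $\tilde l$ on the ball of $V_J$ with centre $\Pi_{J_0}Z$ and radius $3\sigma\sqrt{J_0}$. It depends on none of $\beta,\gamma,L,\delta$.

**Theorem 3** *Let $\beta>3/2$, $L>0$ and $0\le\delta<1/2$. There is a constant $C$ such that, whenever $|d|\le\delta$ and $l^*\in\mathcal S(\beta,L)$,*
$$\mathbb E\|\hat l-l\|^2\le\min_i\big\{\|l-A_i\Pi_Jl\|^2+\sigma^2\operatorname{tr}A_i^2+60\sigma^2\log(1/z_i)\big\}+C/n .$$

**Corollary 3.1** *For every $\beta>3/2$, $\gamma>0$, $L>0$ and $0\le\delta<1/2$,*
$$\sup_{|d|\le\delta,\ l^*\in\mathcal S(\beta,L)}\mathbb E\|\hat l-l\|^2=R_n(\delta,\mathcal S(\beta,L))+O(\log n/n),$$
$$\sup_{|d|\le\delta,\ l^*\in\mathcal A(\gamma,L)}\mathbb E\|\hat l-l\|^2=R_n(\delta,\mathcal A(\gamma,L))+O(\log\log n/n).$$

## 4 Conclusion

For analytic classes, and Sobolev classes of order $\beta>3/2$, the unknown memory parameter first affects the minimax risk at order $1/n$. Its cost depends neither on $L$ nor on $\delta$. On these classes, the leading terms of Corollaries 1.1 and 3.1 answer the two questions of Soulier (2001). Two points are not settled here.

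- In white noise, the constant $1-1/(2\beta)$ holds for every $\beta>1/2$ (Proposition 6.1). Our transfer to the time series requires $\beta>3/2$, so it does not cover the rougher classes for which Soulier obtained rates.
- We do not claim that the remainders in Corollary 3.1 are the smallest possible.

## 5 Technical material

The constants $C$ and $\eta>0$ may change from line to line and depend only on the class and on $\delta$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Recall that $H^2\le\mathrm{KL}\le\chi^2$. We use the following known results.

**(F1)** Consider a law with smooth positive density $\varphi$ relative to the standard Gaussian law, and let $\mathcal I=\mathbb E\|\nabla\log\varphi\|^2$. The logarithmic Sobolev inequality states that $\mathrm{KL}\le\mathcal I/2$. Suppose that the law is centred and has a Stein kernel $\tau$, meaning that $\mathbb E[\xi\cdot\nabla\phi(\xi)]=\mathbb E\langle\tau(\xi),\nabla^2\phi(\xi)\rangle_{HS}$ for all test functions $\phi$. Then $\mathrm{KL}\le\frac12S^2\log(1+\mathcal I/S^2)$, where $S^2=\mathbb E\|\tau-I\|_{HS}^2$ (Ledoux, Nourdin and Peccati, 2015, Theorem 2.2). This bound increases with $S$ and $\mathcal I$.

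**(F2)** A log-concave law on $\mathbb R$ with variance one satisfies $\operatorname{var}\phi\le12\,\mathbb E\phi'^2$ (Bobkov, 1999). Under any product of such laws, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-t/C}$, with $C$ absolute (Ledoux, 2001).

**(F3)** If $Z\sim N(u,\sigma^2I)$ and the $A_i$ have operator norm at most one, then $\tilde l$ defined by (3.1) satisfies, with probability at least $1-e^{-x}$,
$$\|\tilde l-u\|^2\le\min_i\{\|A_iZ-u\|^2+60\sigma^2\log(1/z_i)\}+30\sigma^2x$$
(Bellec, 2018, Theorem 5.1).

**(F4)** In a dominated model, the minimax quadratic risk for a bounded Hilbert-valued parameter is the supremum of the Bayes risks of finitely supported priors. This is the usual minimax theorem: estimates with values in a closed ball form a weakly compact convex set, on which each risk is convex and weakly lower semicontinuous.

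### 5.1 Preliminary lemmas

For $\phi=dg+\sum_j\theta_jh_j$, put $[\phi]=|d|+\{\sum_j(1+j^2)\theta_j^2\}^{1/2}$. At most one decomposition makes this finite. Call a linear space *$k$-regular* if each of its elements has a decomposition with
$$\sum_{j\ge k}j^3\theta_j^2\le Ck^3\|\phi\|^2 .$$
For example, $V_k$ is $k$-regular.

**Lemma 5.1** *In a $k$-regular space, $[\phi]\le Ck\|\phi\|$ and $|\phi(x)|\le C\sqrt k\,(1+\log k+|g(x)|)\|\phi\|$.*

*Proof.* Let $\|\phi\|=1$. The sums of $\theta_j^2$, $j^2\theta_j^2$ and $|\theta_j|$ over $j\ge k$ are at most $C$, $Ck^2$ and $C\sqrt k$ respectively. Since $\sum_{j\ge k}g_j^2\ge4\pi/k$, the first bound gives $|d|\le C\sqrt k$. For $j<k$, write $\theta_j=\langle\phi,h_j\rangle-dg_j$. Then $\sum_{j<k}(1+j^2)\theta_j^2\le Ck^2$ and $\sum_{j<k}|\theta_j|\le C\sqrt k(1+\log k)$. ∎

We treat two designs together.

- *Design U* is that of section 2, with $V=V_J$.
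- *Design L*, used for the lower bound, has $N=n$, $w_t=1$, $\nu=\omega=0$, $K=\lfloor\sqrt n/4\rfloor$ and $J=\lfloor n^{1/4}\rfloor$. The regression defining $Z$ is on a $J$-regular space $V$ of dimension at most $J+1$.

In both designs a retained interval $[u,v]$ has length $v-u\asymp\sqrt v/K$. The discarded set $D$ is contained in $[-2\omega,2\omega]$. Let $\bar\phi$ equal $\bar\phi_B$ on each block $B$ and zero on $D$. Then
$$\int_{D^c}(\phi-\bar\phi)^2\le C[\phi]^2K^{-2}\log n. \tag{5.1}$$
For the smooth part of $\phi$, this is Poincaré's inequality on each interval. For $g$, use $|g'(x)|\le2/|x|$. The intervals with $v\le2u$ contribute at most $CK^{-2}\int_{1/n}^\pi dx/x$. The others lie in $[0,CK^{-2}]$ and contribute at most $\int_0^{CK^{-2}}(g(x)-g(K^{-2}))^2dx\le CK^{-2}$.

Let $\mathsf s$ equal $N/(nm_B\psi'(m_B))$ on $B$ and zero on $D$. Since $1/m\le\psi'(m)\le1/m+1/m^2$, we have $0\le1-\mathsf s\le\nu/n+1/m_B$ on $B$. Let $\Pi$ be the projection on $V$, and define $\Gamma\phi=\Pi(\mathsf s\bar\phi)$ for $\phi\in V$. Thus $\langle\Gamma\phi,\phi\rangle=\sigma^2\sum_B\bar\phi_B^2/\psi'(m_B)$.

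**Lemma 5.2** *In both designs, $\|I-\Gamma\|_{HS}\le Cn^{-1/8}\log^2n$.*

*Proof.* The quadratic form of $I-\Gamma$ is
$$\int_D\phi^2+\int_{D^c}(\phi-\bar\phi)^2+\int_{D^c}(1-\mathsf s)\bar\phi^2 .$$
The Hilbert–Schmidt norms of the first two forms are at most their traces. By Lemma 5.1 and (5.1), these are at most $CJ\omega\log^2n$ and $CJ^3K^{-2}\log n$. Here we used $\sum_i\phi_i(x)^2=\sup_{\phi\in V,\|\phi\|=1}\phi(x)^2$ for an orthonormal basis $(\phi_i)$ of $V$.

In the same way, $\sum_i\bar\phi_i^2\le CJ\log^2n$. By Bessel's inequality, the squared norm of the third form is therefore at most
$$\sum_i\int_{D^c}(1-\mathsf s)^2\bar\phi_i^2\le CJ\log^2n\,(\nu^2+K^2\log n)/n^2 .$$
Inserting the values of $J,K,\nu,\omega$ gives the result. ∎

When $f=1$, the real Fourier coordinates carried by a block are $2m_B$ independent standard normal variables, and different blocks are independent. The *independent model* is obtained by multiplying the coordinates of block $B$ by $e^{\bar l_B/2}$. Put
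$$F(x)=\frac1{2\pi N}\Big|\sum_tw_te^{itx}\Big|^2,\qquad\mathcal E^2=\sum_B\sum_{x_k\in B}\int F(x-x_k)\big(e^{(l(x)-\bar l_B)/2}-1\big)^2dx .$$

**Lemma 5.3** *If $\mathcal E\le1/5$, the $\chi^2$ divergence of the true law of the retained $W_k$ from the independent model is at most $C\mathcal E^2$.*

*Proof.* The functions $\varphi_k(x)=(2\pi N)^{-1/2}\sum_tw_te^{it(x_k-x)}$ are orthonormal, by the residue class property of $w$. The covariance matrix $R$ of the variables $e^{-\bar l_B/2}W_k$ is the Gram matrix of the functions $e^{(l-\bar l_B)/2}\varphi_k$. The squared distances from these functions to the $\varphi_k$ sum to $\mathcal E^2$. Hence $\|R-I\|_{HS}\le2\mathcal E+\mathcal E^2\le1/2$. The covariance matrix of the real coordinates is unitarily equivalent to $R$, so $1+\chi^2=\det(I-(R-I)^2)^{-1/2}\le1+C\mathcal E^2$. ∎

In the independent model, $Y_B=\bar l_B+\psi'(m_B)^{1/2}\epsilon_B$, where the $\epsilon_B$ are independent standardized logarithms of Gamma variables with shapes $m_B$. Define an isometry $U$ from $V$ into the space of vectors indexed by the blocks by
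$$(U\phi)_B=\sigma\,\psi'(m_B)^{-1/2}\,\overline{(\Gamma^{-1/2}\phi)}_B .$$
With $\Omega=UU^*$, the normal equations give
$$Z=\Gamma^{-1}\Pi(\mathsf s\bar l)+\sigma\Gamma^{-1/2}U^*\epsilon . \tag{5.2}$$

**Lemma 5.4** *Let $\mathcal N$ be the standard Gaussian law on $V$, and let $\mathcal L$ denote laws in the independent model. Then*
$$\mathrm{KL}\big(\mathcal L(U^*\epsilon,\epsilon-\Omega\epsilon)\,\big\|\,\mathcal N\otimes\mathcal L(\epsilon-\Omega\epsilon)\big)\le CJKn^{-1}\log^2n, \tag{5.3}$$
$$\mathrm{KL}\big(\mathcal L(U^*\epsilon)\,\big\|\,\mathcal N\big)\le CJ^2n^{-1}\log^3n. \tag{5.4}$$

*Proof.* By Lemmas 5.1 and 5.2, $\Omega_{BB}=\sup_{\|\phi\|=1}(U\phi)_B^2\le\upsilon m_B$, where $\upsilon=CJn^{-1}\log^2n$.

The density $p_B$ of $\epsilon_B$ is log-concave and has Fisher information $m_B\psi'(m_B)$. Thus $\varsigma_B=\epsilon_B+(p_B'/p_B)(\epsilon_B)$ is centred, with variance $m_B\psi'(m_B)-1\le1/m_B$. Given $\epsilon-\Omega\epsilon$, the log-density of $U^*\epsilon$ relative to $\mathcal N$ has gradient $U^*\varsigma$, and
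$$\mathbb E\|U^*\varsigma\|^2\le\sum_B\Omega_{BB}/m_B\le\upsilon K .$$
The logarithmic Sobolev inequality, applied conditionally, gives (5.3). For the marginal law of $U^*\epsilon$ the gradient is $\mathbb E[U^*\varsigma\mid U^*\epsilon]$, so $\mathcal I\le\upsilon K$.

Let $\tau_B(x)=p_B(x)^{-1}\int_x^\infty yp_B(y)dy$ be the Stein kernel of $\epsilon_B$. It has mean one. We bound its variance through the Poincaré constant, an idea of Courtade, Fathi and Pananjady (2019). For smooth $\phi$ with compactly supported derivative, integration by parts and (F2) give
$$\mathbb E[(\tau_B-1)\phi']=\mathbb E[\varsigma_B\phi]\le(12\,\mathbb E\phi'^2/m_B)^{1/2}.$$
Hence $\operatorname{var}\tau_B\le12/m_B$. The matrix $\mathbb E[U^*\operatorname{diag}(\tau_B)U\mid U^*\epsilon]$ is a Stein kernel of $U^*\epsilon$. By independence,
$$S^2\le\sum_B\Omega_{BB}^2\operatorname{var}\tau_B\le12\upsilon(J+1).$$
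Now (F1) gives (5.4). ∎

**Lemma 5.5** *In either design, suppose that $\mathcal E\le1/5$ and that the true law of $Z$ is within Hellinger distance $1/4$ of a law $N(u,\sigma^2I)$. Then (2.2) holds, with $M$ the median under this Gaussian law.*

*Proof.* By (5.2) and (F2), the bound holds in the independent model with $M$ replaced by the mean $M'$ of $\Phi(Z)$ in that model. By Lemma 5.3 and the Cauchy–Schwarz inequality, it holds around $M'$ in the true model, with a larger $C$. The Gaussian law concentrates $\Phi$ around $M$ at scale $\sigma$. The two laws are within total variation distance $1/4$, so $|M-M'|\le C\sigma$. ∎

### 5.2 Proof of Theorem 2

We first bound $\mathcal E$. Distances between frequencies are taken on the circle. Summation by parts, once and twice, gives $F(x)\le Cn^{-1}\min(x^{-2},\nu^{-2}x^{-4})$. Hence $\int x^2F\le C/(n\nu)$, while $\int F=1$. Since $\beta>3/2$, the derivative of $l^*$ is uniformly bounded, so $|l'(x)|\le C/|x|$.

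Fix $x_k\in B$. On the set $|x-x_k|\le|x_k|/2$,
$$|l(x)-\bar l_B|\le C(|x-x_k|+|B|)/|x_k|\le C .$$
This set contributes at most $Cx_k^{-2}\{(n\nu)^{-1}+|B|^2\}$ to the $k$-th integral in $\mathcal E^2$.

On the complement, $|x-x_k|\ge(|x|+|x_k|)/5$ and $e^{l(x)-\bar l_B}\le C|x/x_k|^{-2d}$. Since $|d|\le\delta<1/2$ and $\nu|x_k|\ge1$, its contribution is at most
$$\frac C{n\nu^2}\int\frac{1+|x/x_k|^{-2d}}{(|x|+|x_k|)^4}dx\le\frac C{n\nu^2|x_k|^3}\le\frac C{n\nu x_k^2}.$$
We have $|B|^2\le C|x_k|/K^2$. Summing over $|x_k|\ge\omega$ gives
$$\mathcal E^2\le C\{(\nu\omega)^{-1}+nK^{-2}\log n\}\le Cn^{-1/4}\log n .$$

We next bound the bias in (5.2). Let $r=\sum_{j\ge J}\theta_jh_j$ be the tail of $l^*$. Then $\|r\|\le Cn^{-1/2}$, $\|r\|_\infty\le C/J$ and $[r]\le C$. Since $l-r\in V$,
$$\Gamma^{-1}\Pi(\mathsf s\bar l)-\Pi l=(\Gamma^{-1}-I)\Pi(\mathsf s\bar r)-\Pi(r\mathbf 1_D)-\Pi\{(r-\bar r)\mathbf 1_{D^c}\}-\Pi\{(1-\mathsf s)\bar r\}.$$
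Each of the four terms has norm at most $Cn^{-5/8}\log^2n$. For the first, use Lemma 5.2. The second is at most $C\|r\|_\infty\sqrt J\,\omega\log n$, by Lemma 5.1 and duality. For the third, use (5.1). For the fourth, use $m_B\ge n^{7/48}/C$.

Finally, when $\|I-\Gamma\|_{HS}\le1/2$,
$$H^2\big(N(u,\sigma^2\Gamma^{-1}),N(v,\sigma^2I)\big)\le C\{\|u-v\|^2/\sigma^2+\|I-\Gamma\|_{HS}^2\}. \tag{5.5}$$
Lemmas 5.2 and 5.3, the bounds (5.4) and (5.5), and the triangle inequality give (2.1). Lemma 5.5 gives (2.2). ∎

### 5.3 A comparison inequality

A total variation bound would control a difference of risks by the size of the loss times $H$, which is too crude here. The next lemma replaces the size of the loss by its square root.

Consider two dominated families $(P_l)$ and $(Q_l)$ of laws of an observation $y$, a prior $\varpi$ on $l$, a Euclidean parameter $u(l)$ and an estimate $T(y)$. Put $\zeta=(u(l)-T)/\sigma$. Under the joint law built from $(P_l)$, let $\ell_P=\mathbb E\|\zeta\|^2$, let $\sigma^2\mathcal B_P$ be the Bayes risk for $u(l)$, and let
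$$G_P=\ell_P-\mathcal B_P=\mathbb E\|\mathbb E[\zeta\mid y]\|^2 .$$
Define $\ell_Q,\mathcal B_Q,G_Q$ likewise, and put $\mathsf h^2=\int H^2(P_l,Q_l)\,d\varpi$.

**Lemma 5.6** *Suppose that $0\le M(l)\le\bar M\le n$. Suppose also that, under every $P_l$ and every $Q_l$, the event $|\|\zeta\|-M(l)|>t$ has probability at most $Ce^{-t/C}$ for all $t>0$. Then*
$$|\ell_P-\ell_Q|\le\varepsilon,\qquad|G_P^{1/2}-G_Q^{1/2}|\le\varepsilon,\qquad\text{where }\varepsilon=C(\bar M+\log n)\mathsf h+C/n .$$

*Proof.* The variable $\|\zeta\|^2-M(l)^2$ has second moment at most $C(1+\bar M)^2$ under both joint laws, and $M(l)$ has the same distribution under both. Factor the difference of the densities as $(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. The Cauchy–Schwarz inequality then gives the first bound.

For the second, replace $\zeta$ by zero when $\|\zeta\|>M_1:=\bar M+C\log n$. For $C$ large, this changes $G_P^{1/2}$ and $G_Q^{1/2}$ by at most $1/n$. For fixed $y$ and $v\in L^2(\varpi)$, define $\Phi_y(v)=\|v\|^{-1}\int\zeta v^2d\varpi$, with $\Phi_y(0)=0$. Differentiation shows that $\Phi_y$ is $3M_1$-Lipschitz. If $v_y$ is the square root of the likelihood at $y$, then $G=\int\|\Phi_y(v_y)\|^2dy$, where $dy$ is the dominating measure. The triangle inequality in $L^2(dy)$ therefore bounds the difference of the square roots by $3M_1\mathsf h$. ∎

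### 5.4 Proof of Theorem 3

Let $u=\Pi_Jl$, and let $i$ attain the minimum in the statement. By (2.1), $J_0H^2(P_l,Q_l)\le C$.

Since $nJ_0^{-2\beta}=o(J_0)$, we have $\mathbb E_{Q_l}\|\Pi_{J_0}Z-u\|^2\le2\sigma^2J_0$. Comparing $A_i$ with $\Pi_{J_0}$ shows that $\mathbb E_{Q_l}\|A_iZ-u\|^2\le C\sigma^2J_0$. Lemma 5.6, with a point mass as prior, gives
$$\mathbb E\|A_iZ-u\|^2\le\|u-A_iu\|^2+\sigma^2\operatorname{tr}A_i^2+C\sigma^2 .$$

The $Q_l$-median of $\|\Pi_{J_0}Z-u\|$ is at most $2\sigma\sqrt{J_0}$. Also, $\|\hat l-u\|\le3\sigma\sqrt{J_0}+\|\Pi_{J_0}Z-u\|$. By (2.2), the event that $u$ lies outside the ball defining $\hat l$ thus contributes $o(\sigma^2)$ to $\mathbb E\|\hat l-u\|^2$.

When $u$ lies in the ball, $\|\hat l-u\|^2\le\min(\|\tilde l-u\|^2,36\sigma^2J_0)$. This is at most $\|A_iZ-u\|^2+60\sigma^2\log(1/z_i)+\sigma^2\mathcal X$, where
$$\mathcal X=\min\Big(36J_0,\ \big\{\sigma^{-2}\|\tilde l-u\|^2-\sigma^{-2}\|A_iZ-u\|^2-60\log(1/z_i)\big\}_+\Big).$$
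By (F3), $\mathbb E_{Q_l}\mathcal X\le30$. Since $dP_l\le2dQ_l+2(\sqrt{dP_l}-\sqrt{dQ_l})^2$, we get $\mathbb E\mathcal X\le60+72J_0H^2(P_l,Q_l)\le C$. Adding $\|l-u\|^2$ completes the proof. ∎

## 6 Proof of Theorem 1

We first compute the cost of $g$ in white noise, and then compare the time series with that model.

### 6.1 Ellipsoids in white noise

Let $c$ be non increasing and tend to zero, and write $c^{(q)}=(c_k)_{k\ge q}$. Pinsker's filter for (1.1) is $(\Lambda y)_k=\lambda_ky_k$, where $\lambda_k=(1-\mu/c_k)_+$ and $\mu>0$ solves $\mu^2=\sum_k\lambda_k(1-\lambda_k)$. Put $\bar\rho(c)=\sum_k\lambda_k=\sum_k\lambda_k^2+\mu^2$. The risk of the filter at $u$ is
$$\sum_k\{\lambda_k^2+(1-\lambda_k)^2u_k^2\}=\bar\rho(c)-\mu^2(1-|u|_c^2)-\sum_k(\mu^2/c_k^2-1)_+u_k^2 . \tag{6.1}$$

Part (iii) below is an auxiliary quantitative form of Pinsker's theorem, and we do not claim that it is sharp. Its proof starts from Pinsker's Gaussian prior. See Allard (2025) for other bounds on this remainder.

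**Lemma 6.1**

*(i) $\rho$ is non decreasing in each semi-axis, and $\rho(tc)\ge t^2\rho(c)$ for $0<t\le1$.*

*(ii) If $q\tau^2<c_{q-1}^2$, then*
$$q(1-\pi^2/\tau^2)+(1-q\tau^2/c_{q-1}^2)\rho(c^{(q)})\le\rho(c)\le q+\rho(c^{(q)}).$$

*(iii) $0\le\bar\rho(c)-\rho(c)\le2\log(1+\bar\rho(c))+C$, with $C$ absolute.*

*Proof.* (i) Monotonicity follows from inclusion. By scaling, $t^{-2}\rho(tc)$ is the minimax risk for $c$ at the larger noise level $1/t$.

(ii) For the upper bound, estimate $u_k$ by $y_k$ for $k<q$. For the lower bound, give these coordinates independent priors with density $\tau^{-1}\cos^2(\pi x/2\tau)$ on $[-\tau,\tau]$. By the van Trees inequality (Gill and Levit, 1995), each has Bayes risk at least $(1+\pi^2/\tau^2)^{-1}$. Give the other coordinates an independent prior on the ellipsoid with semi-axes $(1-q\tau^2/c_{q-1}^2)^{1/2}c^{(q)}$. Then apply (F4) and (i).

(iii) The first inequality follows from (6.1). Under the prior $\varpi_0$, let the $u_k$ be independent $N(0,(c_k/\mu-1)_+)$. Then $\mathbb E|u|_c^2=1$, and the posterior is $N(\Lambda y,\Lambda)$.

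The function $\mathsf F(t)=\varpi_0(|u|_c\le t)$ is log-concave, by Prékopa's theorem. The centred Gaussian quadratic form $|u|_c^2-1$ has kurtosis at most 15, so Hölder's inequality gives $1/60\le\mathsf F(1)\le59/60$. Markov's inequality gives $\mathsf F(11)\ge120/121$. By concavity, $\log\mathsf F(1)-\log\mathsf F(1-x)\ge x/C$ for $0<x<1$. Hence the shell $\mathsf S=\{1-x<|u|_c\le1\}$ has $\varpi_0(\mathsf S)\ge x/C$.

Take $x=1/(1+\bar\rho)$ and the prior $\varpi_0(\cdot\mid\mathsf S)$. By (6.1), the filter has average risk at least $\bar\rho-2$. The posterior is $N(\Lambda y,\Lambda)$ conditioned on $\mathsf S$. Since $\Lambda\le I$, Jensen's inequality for exponential moments shows that its mean $\hat u$ satisfies
$$\|\hat u-\Lambda y\|^2\le2\log\{1/\varpi_0(\mathsf S\mid y)\}.$$
Under the new marginal law of $y$, the variable $1/\varpi_0(\mathsf S\mid y)$ has mean $1/\varpi_0(\mathsf S)$. So $\mathbb E\|\hat u-\Lambda y\|^2\le2\log(C/x)$. The Bayes risk is the average risk of the filter minus this quantity. ∎

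**Lemma 6.2** *Consider a finitely supported prior on $\{|u|_c\le1\}$ with Bayes risk at least $\bar\rho(c)-\Delta$. Let $v_k=\mathbb Eu_k^2$, and let $r_k$ be the Bayes risk for $u_k$. There are $\Delta_k\ge0$ with $\sum_k\Delta_k\le\Delta$ such that*
$$|r_k-\lambda_k|\le\Delta_k^{1/2},\qquad v_k\le\frac2{1-\lambda_k}+\frac{\Delta_k}{(1-\lambda_k)^2},\qquad\sum_k(\mu^2/c_k^2-1)_+v_k\le\Delta .$$

*Proof.* Let $\hat u$ be the posterior mean, and set
$$\Delta_k=\mathbb E(\hat u_k-\lambda_ky_k)^2=\lambda_k^2+(1-\lambda_k)^2v_k-r_k .$$
The bound on $\sum_k\Delta_k$ and the third inequality follow from (6.1). The second follows from $r_k\le1$. Since $\partial\hat u_k/\partial y_k=\operatorname{var}(u_k\mid y)$, Gaussian integration by parts gives $r_k-\lambda_k=\mathbb E[\xi_k(\hat u_k-\lambda_ky_k)]$. This yields the first. ∎

From now on, put

- $p=n^{1/(2\beta+1)}$ and $q=\lfloor p^{1/4}\rfloor$ in the Sobolev case;
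- $p=\log n$ and $q=\lfloor t_n-\sqrt{t_n}\rfloor$ in the analytic case.

A projection estimate shows that $\rho(a/\sigma)\le Cp$. For a sequence $c_k\asymp\sqrt n\,k^{-\beta}$ indexed by $k\ge q$, the equation for $\mu$ gives $\mu^2\asymp p$. Hence, for such a sequence,
$$\mu/c_k\asymp(k/p)^\beta,\qquad1-\lambda_k\asymp\min\{1,(k/p)^\beta\},\qquad\bar\rho\asymp p. \tag{6.2}$$

### 6.2 The effect of $g$

Let $\Sigma h_j=a_j^2h_j$, and let $\Pi_\perp$ be the projection on $g^\perp$. The set $\Pi_\perp\Theta$ is an ellipsoid. Its squared semi-axes $b_j^2$ are the eigenvalues of $\Pi_\perp\Sigma$ on $g^\perp$, with orthonormal eigenvectors $e_j$, $j\ge0$.

One eigenvector is $e_0=h_0$, with $b_0=a_0$. For the others, $(\Sigma-b^2)e$ is a non zero multiple of $g$. Orthogonality to $g$ then gives the classical secular equation (Golub, 1973)
$$\sum_{i\ge1}\frac{i^{-2}}{a_i^2-b^2}=0. \tag{6.3}$$
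It has exactly one root $b_j$ in each interval $(a_{j+1},a_j)$, $j\ge1$, and no other positive root.

**Lemma 6.3** *For $\mathcal S(\beta,L)$ with $\beta>1/2$, we have $b_j=L(j+s_j)^{-\beta}$ with $s_j\to1/(2\beta)$. For $\mathcal A(\gamma,L)$, we have $b_j/a_j=1+O(1/j)$.*

*Proof.* In the Sobolev case, put $t=j+s_j$, where $0<s_j<1$. Write
$$\frac{x^{2\beta-2}}{1-x^{2\beta}}=\frac1{\beta(1-x^2)}+\chi(x).$$
Equation (6.3) says that the left side sums to zero over the points $x=i/t$, $i\ge1$. By the partial fraction expansion of the cotangent,
$$\frac\pi{2\beta}\cot(\pi s_j)-\frac1{2\beta t}+\frac1t\sum_{i\ge1}\chi(i/t)=0 .$$
The function $\chi$ extends continuously to $(0,\infty)$. It is $O(1+x^{2\beta-2})$ at zero and $O(x^{-2})$ at infinity. The Riemann sum therefore tends to $\int_0^\infty\chi$. The principal value of $\int_0^\infty(1-x^2)^{-1}dx$ is zero, so
$$\int_0^\infty\chi=\frac1{2\beta}\,\mathrm{p.v.}\!\int_0^\infty\frac{v^{-1/(2\beta)}}{1-v}dv=-\frac\pi{2\beta}\cot\frac\pi{2\beta}.$$
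Thus $\cot(\pi s_j)\to\cot(\pi/(2\beta))$, which proves the claim.

In the analytic case, (6.3) gives
$$\sum_{i\le j}\frac{i^{-2}}{a_i^2/b_j^2-1}=\sum_{i>j}\frac{i^{-2}}{1-a_i^2/b_j^2}\ge\frac1{j+1}.$$
The terms with $i<j$ sum to at most $\sum_{i<j}i^{-2}(e^{2\gamma(j-i)}-1)^{-1}\le Cj^{-2}$. Hence $a_j^2/b_j^2-1=O(1/j)$. ∎

**Proposition 6.1** *For $\mathcal S(\beta,L)$ with $\beta>1/2$, and for $\mathcal A(\gamma,L)$,*
$$1+\rho(b/\sigma)=\rho(a/\sigma)+\kappa+o(1).$$

*Proof.* Let $c$ be $a/\sigma$ or $b/\sigma$, and put $\vartheta=q^3/c_{q-1}^2$. Since $c_{q-1}\ge a_q/\sigma$, we have $p\vartheta\le Cp^{(3-6\beta)/4}$ in the Sobolev case and $p\vartheta\le Ct_n^4e^{-2\gamma\sqrt{t_n}}$ in the analytic case. Both tend to zero. Lemma 6.1(ii) with $\tau=q$ gives
$$\rho(c)=q+\rho(c^{(q)})+o(1). \tag{6.4}$$
The same holds with $q+1$ in place of $q$.

In the analytic case, $\rho(a^{(q)}/\sigma)=O(\sqrt{t_n})$, and $(1-C/q)a_k\le b_k\le a_k$ for $k\ge q$. By Lemma 6.1(i), $\rho(b^{(q)}/\sigma)=\rho(a^{(q)}/\sigma)+o(1)$. With (6.4), this proves the result.

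In the Sobolev case, for $s\in[0,1]$ let $\varphi(s)$ be the minimax risk for the semi-axes $\sigma^{-1}L(k+s)^{-\beta}$, $k\ge q$. We claim that
$$\varphi(s)-\varphi(s')\le s'-s+o(1)\qquad\text{for fixed }0\le s<s'\le1. \tag{6.5}$$

Take a finitely supported prior for the shift $s$ whose Bayes risk is at least $\varphi(s)-1/n$. By Lemma 6.1(iii), Lemma 6.2 applies with $\Delta=C\log n$. Put
$$\alpha_k=1-\Big(\frac{k+s}{k+s'}\Big)^{2\beta}=\frac{2\beta(s'-s)+o(1)}k,$$
where the $o(1)$ is uniform in $k\ge q$. The variables $u_k'=\sqrt{1-\alpha_k}\,u_k$ define a prior for the shift $s'$. Let $r_k'$ be its coordinate Bayes risks.

We compare $r_k$ and $r_k'$ by splitting the observation, a device familiar from the study of the minimum mean square error (see Guo, Wu, Shamai and Verdú, 2011). By sufficiency, observing $u+\xi$ is equivalent to observing both $u'+\xi'$ and $(\sqrt{\alpha_k}u_k+\xi_k'')_k$, with independent standard noises. The first sequence gives an estimate of $u_k$ with risk $r_k'/(1-\alpha_k)$. The second gives one whose error is centred, independent of the first error, and of variance $1/\alpha_k$. Their best convex combination shows that $1/r_k\ge(1-\alpha_k)/r_k'+\alpha_k$. Equivalently,
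$$r_k-r_k'\le\frac{\alpha_kr_k(1-r_k)}{1-\alpha_kr_k}. \tag{6.6}$$

By Lemma 6.2, $\sum_{k\ge q}|r_k-\lambda_k|/k\le C(\Delta/q)^{1/2}\to0$. By (6.2), $\lambda_k=(1-((k+s)/p')^\beta)_+$ for some $p'\asymp p$. Therefore
$$\sum_{k\ge q}\frac{r_k(1-r_k)}k\longrightarrow\int_0^1(1-x^\beta)x^{\beta-1}dx=\frac1{2\beta}.$$
Summing (6.6) proves (6.5).

Now (6.4), used for $q$ and $q+1$, gives $\varphi(1)=\varphi(0)-1+o(1)$. Applying (6.5) to the pairs $(0,s)$ and $(s,1)$ thus forces $\varphi(s)=\varphi(0)-s+o(1)$ for every fixed $s$. By Lemma 6.3 and monotonicity, $\rho(b^{(q)}/\sigma)$ eventually lies between $\varphi(1/(2\beta)+x)$ and $\varphi(1/(2\beta)-x)$, for each small $x>0$. So it equals $\varphi(0)-1/(2\beta)+o(1)$, and (6.4) concludes the proof. ∎

Put $\rho^*=1+\rho(b/\sigma)$ if $\delta>0$, and $\rho^*=\rho(a/\sigma)$ if $\delta=0$. It remains to show that $R_n(\delta,\Theta)=\sigma^2(\rho^*+o(1))$. From here on $\beta>3/2$, so $p\le n^{1/4-\eta}$ for both kinds of class.

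### 6.3 The upper bound

We use design U. Since $\|l-\Pi_Jl\|^2\le a_J^2=o(\sigma^2)$, it suffices to estimate $u(l)=\Pi_Jl$.

If $\delta=0$, then $u(l)\in\Pi_J\Theta$. If $\delta>0$, then $u(l)\in\mathbb Rg\oplus\Pi_J\Pi_\perp\Theta$. An orthogonal projection does not increase the ordered semi-axes of an ellipsoid. Hence $\mathcal B_Q\le\rho^*$ for every prior, with $Q_l$ as in Theorem 2.

Let $T$ be Pinsker's filter for the projected ellipsoid, applied to $Z$ and extended by the identity on $g$ if $\delta>0$. By Lemma 6.1(iii), its risk under each $Q_l$ is at most $\sigma^2(\rho^*+\Delta)$, where $\Delta=C\log n$. By Theorem 2, Lemma 5.6 applies with $\bar M=C\sqrt p$, and $\varepsilon\le n^{-\eta}$ uniformly in the prior. Thus
$$\mathcal B_P=\ell_P-G_P\le\ell_Q+\varepsilon-(G_Q^{1/2}-\varepsilon)_+^2 .$$
If $G_Q^{1/2}\ge\Delta^{1/2}+\varepsilon$, the right side is at most $\rho^*+\varepsilon$. Otherwise it is at most $\mathcal B_Q+\varepsilon+2\varepsilon(\Delta^{1/2}+\varepsilon)$. So every prior has $\mathcal B_P\le\rho^*+o(1)$, uniformly. The upper bound follows from (F4).

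### 6.4 The lower bound

If $\delta>0$, put $e_{-1}=g/\|g\|$. If $\delta=0$, omit the index $-1$ and read $a_k,h_k$ for $b_k,e_k$. We use design L, with $V$ the span of the $e_k$, $k<J$.

**Regularity of $V$.** Let $\phi=\sum_{i<k}u_ie_i$ and $\theta=\Sigma\sum_{0\le i<k}u_ie_i/b_i^2$. Then $\phi=dg+\theta$ for some $d$, with $d=0$ if $\delta=0$, and
$$\sum_j\theta_j^2/a_j^2=\sum_{0\le i<k}u_i^2/b_i^2\le\|\phi\|^2/a_k^2. \tag{6.7}$$
For both kinds of class, $j^3a_j^2\le Ck^3a_k^2$ when $j\ge k\ge1$. So the span of the $e_i$, $i<k$, is $k$-regular for every $k\ge1$. Applying Lemma 5.1 to dyadic groups of indices gives
$$\Big[\sum_{k<J}u_ke_k\Big]^2\le C\log n\sum_{k<J}(k+2)^2u_k^2. \tag{6.8}$$

**The prior.** Let $c=b/\sigma$ and $\vartheta=q^3/c_{q-1}^2$. For $k<q$, let the $u_k$ be independent, with the density used in Lemma 6.1(ii) and $\tau=q$. Draw $(u_k)_{k\ge q}$ independently of these, from a finitely supported prior for the semi-axes $\sqrt{1-\vartheta}\,c^{(q)}$ whose Bayes risk is within $1/n$ of the minimax risk. Put
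$$l=\sigma\sum_{k<J}u_ke_k .$$
By (6.7), $l^*\in\Theta$. By (6.8), throughout the support,
$$[l]^2\le C\log n\,\big(q^5/n+\max_{k\ge q}k^2a_k^2\big)\le n^{-\eta}. \tag{6.9}$$
In particular $|d|\le\delta$. With $v_k=\mathbb Eu_k^2$, we also have
$$\sum_{k\ge J}v_k\to0,\qquad p\,\mathbb E([l]^2)\le n^{-\eta}. \tag{6.10}$$
In the analytic case, this follows from $c_J\to0$ and (6.9). In the Sobolev case, Lemma 6.2 and (6.2) give $\sum_{k\ge J}v_k\le C(p/J)^{2\beta}\log n$ and
$$\sum_{q\le k<J}k^2v_k\le C\log n\,(J^3+p^\beta+p^{2\beta}q^{2-2\beta}).$$
By (6.8), it follows that
$$p\,\mathbb E([l]^2)\le C\log^2n\,(pq^5/n+pn^{-1/4}+p^{-\beta}+q^{2-2\beta}),$$
which proves (6.10).

Removing the observations with $k\ge J$ cannot lower the Bayes risks of the other coordinates. The removed coordinates have total Bayes risk at most $\sum_{k\ge J}v_k$. By the proof of Lemma 6.1(ii) and by (6.4), the Bayes risk of our prior in the model $N(l,\sigma^2I)$ on $V$ is therefore at least $\sigma^2(\rho^*-o(1))$.

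**Distance to the Gaussian model.** We show that
$$\mathcal E^2\le C[l]^2\log n+C/n. \tag{6.11}$$
By (6.9), $|\bar l_B|\le1$, and $|l(x)|\le1$ for $|x|\ge n^{-4}$. For such $x$, the squared factor in $\mathcal E^2$ is at most $C(l(x)-\bar l_B)^2$. For $|x|<n^{-4}$ it is at most $C|x|^{-1/2}$. Since $\sum_kF(x-x_k)=n/2\pi$, this last region contributes at most $C/n$.

If $|y-x_k|\le\pi/n$, then $F(x-x_k)\le\tilde F(x-y)$, where $\tilde F(x)=Cn(1+n|x|)^{-2}$. Averaging over such $y$ gives
$$\mathcal E^2\le Cn\int\tilde F(x)\|l(\cdot+x)-l\|^2dx+Cn\|l-\bar l\|^2+C/n .$$
Parseval's identity gives $\|l(\cdot+x)-l\|^2\le C[l]^2|x|$. Together with (5.1), this proves (6.11).

No data are discarded in design L. The sample is thus almost surely in one-to-one correspondence with three objects: $Z$, the residuals of the weighted regression, and the directions of the vectors of real Fourier coordinates of the blocks.

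Since $l\in V$, in the independent model we have $Z=l+\sigma\Gamma^{-1/2}U^*\epsilon$, and the residual vector is $\epsilon-\Omega\epsilon$. The directions are uniform and independent of $\epsilon$. Define $Q_l$ by giving the residuals and directions these laws, and taking $Z\sim N(l,\sigma^2I)$ independent of them. Under $(Q_l)$ the statistic $Z$ is sufficient, so $\mathcal B_Q\ge\rho^*-o(1)$.

Let $P_l$ now be the true law of the whole sample. Lemmas 5.2 and 5.3, with (5.3), (5.5) and (6.11), give
$$H^2(P_l,Q_l)\le C([l]^2+n^{-1/4})\log^4n. \tag{6.12}$$

**Comparison of the Bayes risks.** Let $T$ be Pinsker's filter for $c$, restricted to $V$, extended by the identity on $e_{-1}$, and applied to $Z$. Its risk under each $Q_l$ is at most $\sigma^2(\rho^*+C\log n)$. Hence $G_Q\le C\log n$.

By (6.9), (6.11), (6.12) and Lemma 5.5, Lemma 5.6 applies with $\bar M=C\sqrt p$. By (6.10) and (6.12), $\varepsilon\le n^{-\eta}$. Consequently
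$$\sigma^{-2}R_n(\delta,\Theta)\ge\mathcal B_P\ge\ell_Q-\varepsilon-(G_Q^{1/2}+\varepsilon)^2=\mathcal B_Q-o(1)\ge\rho^*-o(1).$$
With section 6.3 and Proposition 6.1, this proves Theorem 1. ∎

### 6.5 Proof of the corollaries

*Proof of Corollary 1.1.* For $t\ge0$, let $\Xi(t)=\rho\big((e^{\gamma(t-k)})_{k\ge0}\big)$. In the analytic case $\rho(a/\sigma)=\Xi(t_n)$. The function $\Xi$ is continuous by Lemma 6.1(i), and a projection estimate gives $\Xi(t)\le t+2$. Lemma 6.1(ii), with $q=1$ and $\tau^2=e^{\gamma t}$, gives
$$0\le1+\Xi(t)-\Xi(t+1)\le C(1+t)e^{-\gamma t}.$$
Hence $\Xi(t+k)-t-k$ converges, uniformly in $t\ge0$, as the integer $k$ tends to infinity. The limit $\Psi_\gamma$ is continuous and has period 1, and $\Xi(t)=t+\Psi_\gamma(t)+o(1)$. Theorem 1 gives the first statement.

In the Sobolev case, write $\mu=\sigma^{-1}Lt^{-\beta}$. Comparing sums with integrals gives
$$\mu^2=\frac{\beta t}{(\beta+1)(2\beta+1)}+O(1),\qquad\bar\rho(a/\sigma)=\frac{\beta t}{\beta+1}+O(1).$$
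Solving the first relation for $t$ yields
$$\sigma^2\bar\rho(a/\sigma)=\mathcal P(\beta,L)n^{-2\beta/(2\beta+1)}+O(1/n), \tag{6.13}$$
locally uniformly in $(\beta,L)$. Lemma 6.1(iii) and Theorem 1 give the second statement. ∎

*Proof of Corollary 3.1.* For $\mathcal S(\beta,L)$, choose grid values $\beta_n\le\beta$ and $L_n\ge L$ within $1/n$ of $\beta$ and $L$. Then $\mathcal S(\beta,L)\subset\mathcal S(\beta_n,L_n)$. Apply Theorem 3 with $A_i=\Lambda_{\beta_n,L_n}$, for which $\log(1/z_i)\le C\log n$. Projection does not increase semi-axes, so Lemma 6.1 and (6.13) bound the risk by $\mathcal P(\beta,L)n^{-2\beta/(2\beta+1)}+C\log n/n$.

For $\mathcal A(\gamma,L)$, take $A_i=\Pi_k$ with $k=\lceil t_n\rceil$. Then $\|l-\Pi_kl\|^2\le\sigma^2$, $\operatorname{tr}\Pi_k=k+1$ and $\log(1/z_i)\le C\log\log n$. In both cases, Corollary 1.1 gives the result. ∎
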